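\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\KB}{\mathbf{KB4}_n}
\newcommand{\Sfive}{\mathbf{S5}_n}
\newcommand{\NE}{\mathbf{NE}}
\newcommand{\SA}{\mathbf{SA}}
\newcommand{\Cpx}{\mathsf{Cpx}}
\newcommand{\Adm}{\mathsf{Adm}}
\newcommand{\Cset}{\mathsf{Cset}}
\newcommand{\At}{\mathsf{At}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\alive}{\mathsf{alive}}
\newcommand{\dead}{\mathsf{dead}}
\DeclareMathOperator{\live}{live}
\DeclareMathOperator{\scope}{sc}
\DeclareMathOperator{\gap}{gap}
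\DeclareMathOperator{\tie}{tie}
\DeclareMathOperator{\ev}{ev}
\DeclareMathOperator{\Hom}{Hom}

\title{Beyond Proper Frames: A Fully Faithful Simplicial Semantics\\ for $\KB+\NE+\SA$ with Three Local Values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Goubault, Ledent and Rajsbaum proved that chromatic simplicial complexes form a category equivalent to that of \emph{proper} partial epistemic frames. Their logic, $\KB$ with the axioms $\NE$ and $\SA$, has many frames that are not proper. For any finite set of at least two agents, we construct an equivalence between \emph{all} frames of this logic and a first-order definable full subcategory of the chromatic complexes whose vertices carry one of three values. The functor sends finite frames to finite complexes and preserves the truth of epistemic formulas. The number three is optimal. For $\Sfive$ frames with ordinary Kripke morphisms, the optimal number is two. With a single value, a class containing the one-world frames can be represented only if its frames are proper, and the original equivalence is then the only representation.
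\end{abstract}

\section{Introduction}

A multi-agent system can be described by its global states or by the local states of its agents. The first description leads to the Kripke frames of epistemic logic~\cite{FHMV}, and the second to the chromatic simplicial complexes of distributed computing~\cite{HKR}. A translation between them has two jobs. It should preserve \emph{truth}, so that the agents know the same things on both sides. It should also match \emph{morphisms}, since solving a distributed task amounts to finding a morphism from a protocol to a specification.

\paragraph{Proper frames and simplicial complexes.}
Goubault, Ledent and Rajsbaum gave such a translation for $\Sfive$ in~\cite{GLR21}. In~\cite{GLR22} they extended it to agents that may die, where the indistinguishability relations are symmetric and transitive but need not be reflexive. The main theorem of~\cite{GLR22} is an equivalence of categories between chromatic complexes and \emph{proper} frames, those in which each world is determined by the local states of the agents alive in it.

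\paragraph{Information that no survivor holds.}
Properness is easily lost. If an agent tosses a coin and crashes before reporting the outcome, the two outcomes are different worlds in which the survivors have identical local states. The translation of~\cite{GLR22} merges them. Nor does the logic ask for properness. Besides $\KB$, it says only that some agent is alive (axiom $\NE$), and that an agent who is alone knows everything true (axioms $\SA_a$). We call the frames of this logic \emph{admissible}.

Existing treatments of non-proper frames either replace simplicial complexes by more general objects, or keep complexes and give up the correspondence between morphisms. We show that complexes, truth and morphisms can all be kept, provided each vertex carries a small local value, as it does in an input complex.

\paragraph{Contributions.}
Fix a finite set of $n\geq2$ agents. In Section~\ref{sec:adm} we organise the admissible frames into a category. It contains as full subcategories the proper frames with the morphisms of~\cite{GLR22}, and all $\Sfive$ frames with ordinary Kripke morphisms. A \emph{$k$-representation} of a class of frames is a fully faithful functor into chromatic complexes with $k$ vertex values, such that each frame is a bounded morphic image of its complex. Theorems~\ref{thm:main} and~\ref{thm:optimal} determine the least possible~$k$:
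\begin{center}
\begin{tabular}{lc}
class of frames & least $k$\\ \hline
proper frames (the theorem of~\cite{GLR22}) & 1\\
all $\Sfive$ frames & 2\\
frames with at least two agents alive in every world & 2\\
all admissible frames & 3
\end{tabular}
\end{center}
The last class cannot be enlarged, because every bounded morphic image of a complex is admissible. Our $3$-representation has the following further properties.
\begin{itemize}
\item It is an equivalence onto a class of complexes defined by one first-order sentence, and it has an explicit inverse.
\item A finite frame with set of worlds $W$ yields a complex with at most $2^{O(n)}|W|$ vertices.
\item It preserves the distributed knowledge of each group for which the frame meets a necessary condition, $U$-properness.
\end{itemize}
On proper frames our functor differs from that of~\cite{GLR22}, and Proposition~\ref{prop:one} shows that this is unavoidable. Section~\ref{sec:models} passes from frames to models.

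\paragraph{Related work.}
The closest result is due to Goubault, Kniazev, Ledent and Rajsbaum~\cite{GKLR23}. They identify generalized epistemic frames, proper or not, with \emph{epistemic coverings}, which are certain maps of chromatic semi-simplicial sets. They return to simplicial complexes by an unravelling. This gives a bisimilar model, in general infinite, and no correspondence of morphisms is obtained. We use their semi-simplicial sets as an intermediate step, and our functor $\Gamma$ adapts their construction of the base of a covering. The new step is the passage from semi-simplicial sets to complexes. An equivalence with chromatic hypergraphs appears in~\cite{GKL24}. The journal version~\cite{GKLRj} of~\cite{GLR22} proves completeness theorems and leaves morphisms aside.

Bjorndahl and Sink~\cite{BS25} show that every relational structure is a bounded morphic image of one in which no two distinct worlds are related by all agents, and that finiteness can be kept. Their construction depends on an enumeration of the worlds and does not address morphisms. The categorical equivalence that Sink~\cite{Sink26} proves for belief again concerns proper models. Otto~\cite{Otto} constructs finite coverings of hypergraphs that respect their symmetries.

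Controlling morphisms by rigid gadgets is a classical method of Hedrl\'in and Pultr; see~\cite{PT80,HN04}. Eleftheriadis~\cite{Ele23} studies it for graphs over a fixed graph, and our gadgets are graphs over a $4$-cycle. The additional difficulty here is that preserving truth requires every simplex, including those of the gadgets, to have many extensions, and these extensions must create no new maps. The extension property that we use is a coloured variant of Sch\"utte's property of tournaments~\cite{Erdos}.

\section{Background on complexes, frames and semi-simplicial sets}

Throughout, $A$ is a linearly ordered finite set of $n\geq2$ agents. A \emph{group} is a non-empty subset of~$A$. In subscripts we write $a$ for $\{a\}$ and $ab$ for $\{a,b\}$.

\paragraph{Valued chromatic complexes.}
A \emph{simplicial complex} is a set of vertices with a family of non-empty subsets, the \emph{simplexes}, that contains the singletons and is closed under non-empty subsets. Maximal simplexes are \emph{facets}. The complex is \emph{chromatic} when each vertex $v$ has a colour $\chi(v)\in A$ and no simplex repeats a colour.

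\begin{definition}
A \emph{$k$-valued complex} is a chromatic complex in which each vertex $v$ has a value $\nu(v)$ in a fixed set of size~$k$. A \emph{map} of such complexes is a function on vertices that preserves simplexes, colours and values. The resulting category is $\Cpx^k$.
\end{definition}

Thus $\Cpx^1$ is the usual category of chromatic complexes. An object of a category is \emph{rigid} if its only endomorphism is the identity.

\paragraph{Partial epistemic frames.}
A \emph{partial epistemic frame}, or simply a \emph{frame}, is a pair $M=\langle W,\sim\rangle$ with a symmetric and transitive relation $\sim_a$ on $W$ for each agent~$a$. The agents alive in $w$ form the set $\live(w)=\{a\mid w\sim_a w\}$. An \emph{$\Sfive$ frame} is one with $\live(w)=A$ for all~$w$. For a group $U$ we put ${\sim_U}=\bigcap_{a\in U}{\sim_a}$. We call $M$ \emph{$U$-proper} if
\[
\live(w)=U \text{ and } w\sim_U w' \quad\text{imply}\quad w=w'.
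\]
A frame is \emph{proper} in the sense of~\cite{GLR22} exactly when every $\live(w)$ is non-empty and the frame is $U$-proper for all groups~$U$.

A morphism of proper frames $f:M\to N$, as defined in~\cite{GLR22}, assigns to each world $u$ a class $f(u)$ of the relation $\sim_{\live(u)}$ of $N$, subject to the condition
\begin{equation}\label{eq:pres}
u\sim_a v,\quad u'\in f(u),\quad v'\in f(v)\qquad\Longrightarrow\qquad u'\sim_a v'.
\end{equation}
For a complex $\C$, the frame $\kappa(\C)$ has the facets as worlds, with $s\sim_a t$ when $s$ and $t$ share a vertex of colour~$a$. For a proper frame $M$, the complex $\sigma(M)$ has a vertex of colour $a$ for each class of $\sim_a$, and each world $w$ gives the facet formed by the classes containing~$w$.

\begin{theorem}[\cite{GLR22}]\label{thm:glr}
The constructions $\kappa$ and $\sigma$ extend to an equivalence between $\Cpx^1$ and the category of proper frames.
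\end{theorem}

A \emph{bounded morphism} from $N$ to $M$ is a function $\pi$ on worlds such that, for every world $t$ and agent $a$,
\[
\{\pi(t')\mid t\sim_a t'\}=\{w\mid \pi(t)\sim_a w\}.
\]
It is \emph{bounded for $U$} if the same equation holds for $\sim_U$. A bounded morphism satisfies $\live(\pi(t))=\live(t)$.

\paragraph{Chromatic semi-simplicial sets.}
We use the following notion from~\cite{GKLR23}, omitting the augmentation. A \emph{cset} $X$ has a set $X(U)$ of \emph{cells} for each group $U$, these sets being regarded as disjoint. For groups $V\subseteq U$ it has a restriction map $X(U)\to X(V)$, written $x\mapsto x|_V$, with $x|_U=x$ and $(x|_V)|_{V'}=x|_{V'}$. Maps of csets are families of functions $X(U)\to Y(U)$ commuting with restriction. They form a category $\Cset$.

We write $\chi(x)=U$ for $x\in X(U)$, and $x\leq y$ when $x$ is a restriction of~$y$. The \emph{vertices} of $x$ are the cells $x|_a$. Chromatic complexes are precisely the csets in which every cell is determined by its vertices.

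\section{Admissible frames and valued complexes}

We first encode admissible frames as csets, and then embed all csets into $\Cpx^3$. The following frames serve as a running example. One of them will also give the lower bound.

\begin{example}[A secret lost in a crash]\label{ex:secret}
An agent draws one of $m$ values and crashes without sending a message. Two agents $a$ and $b$ survive. The resulting frame $T_m$ has $m$ worlds, the relations $\sim_a$ and $\sim_b$ are total, and all other relations are empty. For $m\geq2$ it is not proper. It has just one class for $a$ and one for $b$, so the construction $\sigma$ would reduce it to a single edge.
\end{example}

\subsection{Admissible frames}\label{sec:adm}

\begin{definition}
A frame is \emph{admissible} if every $\live(w)$ is non-empty and the frame is $\{a\}$-proper for every agent~$a$.
\end{definition}

Proper frames, $\Sfive$ frames and the frames $T_m$ are admissible. The condition is forced on us by the next lemma.

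\begin{lemma}\label{lem:necessary}
If $\pi:\kappa(\C)\to M$ is a surjective bounded morphism, then $M$ is admissible. If $\pi$ is bounded for $U$, then $M$ is $U$-proper.
\end{lemma}
\begin{proof}
Every world is $\pi(t)$ for a facet $t$, and $\live(\pi(t))=\chi(t)\neq\emptyset$. Suppose that $\pi$ is bounded for $U$, that $\chi(t)=U$, and that $\pi(t)\sim_U w$. Then $w=\pi(t')$ for a facet $t'\supseteq t$. So $t'=t$ and $w=\pi(t)$. This applies in particular to every singleton~$U$.
\end{proof}

\paragraph{Morphisms of admissible frames.}
We refine $\sim_U$ by isolating the worlds whose set of live agents is exactly~$U$:
\[
w\approx_U w' \quad\text{iff}\quad w\sim_U w' \text{ and } \bigl(w=w' \text{ or } U\notin\{\live(w),\live(w')\}\bigr).
\]
This is an equivalence relation on $\{w\mid U\subseteq\live(w)\}$, and we write $[w]_U$ for its classes. Three facts are immediate. We have ${\approx_U}\subseteq{\approx_V}$ for $V\subseteq U$. We have $[w]_{\live(w)}=\{w\}$. Finally, ${\approx_U}={\sim_U}$ exactly when the frame is $U$-proper, so that ${\approx_a}={\sim_a}$ in an admissible frame.

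\begin{definition}\label{def:mor}
A \emph{morphism} of admissible frames $f:M\to N$ assigns to each world $u$ of $M$ a class $f(u)$ of the relation $\approx_{\live(u)}$ of $N$, subject to~\eqref{eq:pres}. The identity is $u\mapsto\{u\}$, and $(g\circ f)(u)=[w]_{\live(u)}$ for any $v\in f(u)$ and $w\in g(v)$.
\end{definition}

Proposition~\ref{prop:gamma} below shows that this defines a category, which we call $\Adm$. Between proper frames we get the morphisms of~\cite{GLR22}. Between $\Sfive$ frames each $f(u)$ is a singleton, so we get the ordinary Kripke morphisms, that is, the functions preserving every~$\sim_a$. In general, an ordinary Kripke morphism $h$ induces the morphism $u\mapsto[h(u)]_{\live(u)}$, and every morphism arises in this way by choosing $h(u)\in f(u)$.

To an admissible frame $M$ we associate the cset $\Gamma M$ given by
\[
\Gamma M(U)=\{[w]_U\mid U\subseteq\live(w)\},\qquad [w]_U|_V=[w]_V .
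\]
Write $\hat w$ for the cell $[w]_{\live(w)}$. Every cell $x$ is a set of worlds, and
\begin{equation}\label{eq:member}
w\in x \quad\text{iff}\quad x\leq\hat w .
\end{equation}
So each cell lies below some $\hat w$, and $\hat w\leq\hat v$ forces $v=w$. Hence $w\mapsto\hat w$ is a bijection from the worlds onto the maximal cells. Call a cset \emph{thin} if any two non-maximal cells with the same vertices are equal.

\begin{proposition}\label{prop:gamma}
$\Adm$ is a category, and $\Gamma$ extends to an equivalence between $\Adm$ and the full subcategory of thin csets. Moreover, $\Gamma M$ is a simplicial complex if and only if $M$ is proper, and $\Gamma$ agrees with $\sigma$ on proper frames.
\end{proposition}
\begin{proof}
Given a map $\varphi:\Gamma M\to\Gamma N$, put $f(u)=\varphi(\hat u)$. If $u\sim_a v$, $u'\in f(u)$ and $v'\in f(v)$, then $[u']_a=\varphi([u]_a)=\varphi([v]_a)=[v']_a$. So $f$ is a morphism.

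Conversely, given a morphism $f$, put $\Gamma f([u]_U)=f(u)|_U$. To see that this is well defined, let $u\approx_U v$ with $u\neq v$, and take $u'\in f(u)$ and $v'\in f(v)$. Then $u'\sim_U v'$ by~\eqref{eq:pres}. Also $U\subsetneq\live(u)\subseteq\live(u')$, and likewise for~$v'$. Hence $u'\approx_U v'$, as needed. Clearly $\Gamma f$ commutes with restriction.

The two constructions are mutually inverse, since every cell is a restriction of some~$\hat u$. For $v\in f(u)$ and $w\in g(v)$ we have $\Gamma g(\Gamma f(\hat u))=g(v)|_{\live(u)}=[w]_{\live(u)}$. So the composition in Definition~\ref{def:mor} is that of cset maps, and the identities correspond as well. Thus $\Adm$ is a category and $\Gamma$ is fully faithful.

If $[w]_U$ and $[v]_U$ are non-maximal and have the same vertices, then $w\sim_U v$ and $U\notin\{\live(w),\live(v)\}$, so they are equal. Thus $\Gamma M$ is thin. Now let $X$ be any thin cset. Take its maximal cells as worlds, with $x\sim_a y$ when $x|_a$ and $y|_a$ are defined and equal. This frame $M$ is admissible. For $U\subseteq\chi(x)\cap\chi(y)$ we claim that $x\approx_U y$ iff $x|_U=y|_U$. If $U$ is $\chi(x)$ or $\chi(y)$, both sides say that $x=y$. Otherwise $x|_U$ and $y|_U$ are non-maximal, and the claim is thinness. Hence $\Gamma M\cong X$.

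If $M$ is proper, then ${\approx_U}={\sim_U}$ for all $U$. Cells are then determined by their vertices, and $\Gamma M=\sigma(M)$. Also $\Gamma f$ sends $[u]_a$ to $[u']_a$ for $u'\in f(u)$, which is the definition of $\sigma(f)$ in~\cite{GLR22}. Conversely, suppose that cells are determined by their vertices, and let $w\sim_U v$ with $U=\live(w)$. Then $[v]_U=\hat w=\{w\}$, so $v=w$.
\end{proof}

\begin{example}
The cset $\Gamma T_3$ consists of three parallel edges.
\begin{center}
\begin{tikzpicture}[v/.style={draw,thick,circle,inner sep=1pt,minimum size=14pt}]
\node[v] (a) at (0,0) {$a$};
\node[v] (b) at (3.6,0) {$b$};
\draw[thick] (a) to[bend left=40] node[above] {$w_1$} (b);
\draw[thick] (a) to node[above] {$w_2$} (b);
\draw[thick] (a) to[bend right=40] node[above] {$w_3$} (b);
\end{tikzpicture}
\end{center}
Cutting each edge into three gives a chromatic complex. However, a new vertex on the edge $w_1$ meets only copies of $w_1$, so the agent at that vertex knows the secret. To preserve truth we must connect the new vertices to copies of the other worlds too.
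\end{example}

\subsection{A finite graph of roles}\label{sec:roles}

A vertex of our complex will be a pair consisting of a \emph{role} and a cell. The roles form a finite directed graph $R$ that depends only on~$A$. Each role $r$ has a colour $\chi(r)\in A$, a value $\nu(r)\in\{0,1,2\}$, and a \emph{scope} $\scope(r)$, which is a group containing $\chi(r)$. The pair $(\chi(r),\nu(r))$ is the \emph{kind} of~$r$. Let $\U$ be the set of groups with at least two agents. For $V\in\U$, let $a_V<b_V$ be its two least elements.

\paragraph{Roles.}
There are three sorts of roles.
\begin{itemize}
\item For each agent $a$ there is an \emph{anchor} $o_a$, of colour $a$, value $0$ and scope $\{a\}$.
\item An \emph{extender} is a tuple $d=(c,V,\tau_d,\varepsilon_d,i)$ with $c\in V\in\U$, $\tau_d:A\to\{1,2\}$, $\varepsilon_d:A\to\{0,1\}$ and $1\leq i\leq n$. It has colour $c$, value $\tau_d(c)$ and scope~$V$. Let $q$ be the number of extenders, and put $\Lambda=2q$. Note that $\Lambda\geq\max(4,2|\U|)$.
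\item For each $V\in\U$ there is a \emph{track} $Z_V$, formed by two directed cycles with exactly one common vertex. Its vertices are \emph{track roles} of scope~$V$. Along each cycle, starting from the common vertex, the kinds repeat the sequence
\[
(a_V,1),\quad (b_V,1),\quad (a_V,2),\quad (b_V,2).
\]
The tracks are disjoint. The lengths of their $2|\U|$ cycles are pairwise distinct multiples of $4$ in the interval $[4\Lambda,8\Lambda)$.
\end{itemize}
Since $q\leq n^2 8^n$, there are $2^{O(n)}$ roles.

For each extender $d$ and each $V\in\U$, let $e$ be the least agent of $\{a_V,b_V\}\setminus\{\chi(d)\}$. We select two roles of kind $(e,\tau_d(e))$ in $Z_V$, called $\gap_V(d)$ and $\tie_V(d)$. The track has at least $2q$ roles of each of its four kinds, so we can and do take the $2q$ selected roles of $Z_V$ pairwise distinct.

\paragraph{Arcs.}
Every arc of $R$ is either \emph{tight} or \emph{loose}. Below, $d$ and $d'$ are extenders and $z$ is a track role.
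\begin{enumerate}
\item[(A1)] The arcs of the tracks are tight arcs of $R$.
\item[(A2)] There is a loose arc $o_a\to d$ if $a\in\scope(d)\setminus\{\chi(d)\}$.
\item[(A3)] For $z\in Z_V$ there is an arc $z\to d$ if $\chi(z)\in\scope(d)\setminus\{\chi(d)\}$, $\nu(z)=\tau_d(\chi(z))$ and $z\neq\gap_V(d)$. It is tight if $z=\tie_V(d)$ and $V\subseteq\scope(d)$, and loose otherwise.
\item[(A4)] Let $a=\chi(d)$ and $b=\chi(d')$. There is a loose arc $d\to d'$ if $a\in\scope(d')\setminus\{b\}$, $\tau_d=\tau_{d'}$, and
\[
\varepsilon_d(b)=\varepsilon_{d'}(a)\iff a<b .
\]
\end{enumerate}
Two roles are \emph{adjacent} if there is an arc between them in either direction. No pair of roles has arcs in both directions. An arc $r\to r'$ always satisfies $\chi(r)\in\scope(r')\setminus\{\chi(r')\}$, and a tight arc satisfies $\scope(r)\subseteq\scope(r')$. We will also use the following consequence of (A2)--(A4):
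\begin{equation}\label{eq:pattern}
\text{a role of colour $b$ adjacent to an extender $d$ is an anchor or has value $\tau_d(b)$.}
\end{equation}

The first lemma provides the extensions that preserve truth.

\begin{lemma}[Extension]\label{lem:ext}
Let $r_1,\dots,r_m$ be pairwise adjacent roles with set of colours $S$, where $m\geq1$, and let $c\in A\setminus S$. There is an extender $d$ of colour $c$ and scope $S\cup\{c\}$ with a loose arc $r_j\to d$ for every~$j$.
\end{lemma}
\begin{proof}
We choose the components of $d=(c,S\cup\{c\},\tau,\varepsilon,i)$ in turn. If some $r_j$ is an extender, let $\tau=\tau_{r_j}$. By (A4), all extenders in the list have this same function. By~\eqref{eq:pattern}, each track role $z$ in the list has value $\tau(\chi(z))$. If the list has no extender, choose any $\tau$ with the latter property. This is possible because the colours of the $r_j$ are distinct.

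For each extender $r_j$, choose the bit $\varepsilon(\chi(r_j))$ so that (A4) gives $r_j\to d$. These choices concern distinct agents, and the other bits are arbitrary.

Each $r_j$ is a gap or a tie of at most one extender, and $m\leq n-1$. So for some index $i$, no $r_j$ is a gap or a tie of~$d$. Now (A2)--(A4) give the required loose arcs.
\end{proof}

Let $R_U$ be the subgraph of $R$ induced by the roles whose scope is contained in~$U$. By a \emph{homomorphism} we mean a function that preserves kinds and adjacency. It is not required to preserve scopes, directions or tightness.

\begin{lemma}[Rigidity]\label{lem:rigid}
For each group $U$, the only homomorphism $h:R_U\to R$ is the inclusion. This remains true if the anchors are removed from both graphs.
\end{lemma}
\begin{proof}
An anchor is the only role of its kind, so it is fixed. The rest of the proof makes no use of the anchors of~$R_U$.

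\emph{Tracks are fixed.} Let $V\in\U$ with $V\subseteq U$. Every $z\in Z_V$ has two neighbours of the same colour with values $1$ and~$2$. By~\eqref{eq:pattern}, $h(z)$ is not an extender. It is not an anchor either, since its value is non-zero. As $Z_V$ is connected, $h$ maps it into a single track $Z_{V'}$, and comparing colours gives $(a_V,b_V)=(a_{V'},b_{V'})$. In these tracks the direction of an arc is determined by the kinds of its ends, so $h$ preserves directions.

Each cycle of $Z_V$ is therefore sent to a directed closed walk of length less than $8\Lambda$. Every cycle of a track has length at least $4\Lambda$, so this walk goes once around a single cycle. The lengths are distinct, so $h$ maps each cycle of $Z_V$ to itself by a rotation. The image of the common vertex lies on both cycles. That vertex is thus fixed, and both rotations are trivial.

\emph{Extenders are fixed.} Let $d$ be an extender of scope $V\subseteq U$. Let $B$ be the set of roles of $Z_V$ with the same kind $(e,\tau_d(e))$ as $\gap_V(d)$, so that $|B|\geq\Lambda\geq4$. By (A3), $d$ is adjacent to every member of $B\setminus\{\gap_V(d)\}$. Since $h$ fixes $Z_V$, the same holds for $d'=h(d)$.

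A track role is adjacent to at most two track roles of a given kind, and $d'$ has non-zero value. So $d'$ is an extender, of the same colour as~$d$. By~\eqref{eq:pattern} we have $\tau_{d'}(e)=\tau_d(e)$, whence $\gap_V(d')\in B$. But $d'$ is not adjacent to $\gap_V(d')$. It follows that $\gap_V(d')=\gap_V(d)$, and so $d'=d$.
\end{proof}

\subsection{Equivalence between admissible frames and coherent complexes}

In a simplex of the complex that we now define, the vertices are ordered by the arcs of $R$. Each vertex holds a cell that describes the joint state of itself and its predecessors.

\begin{definition}[Functor $\Phi$]\label{def:phi}
Let $X$ be a cset. The vertices of $\Phi X$ are the pairs $(r,x)$, where $r$ is a role and $x\in X(\scope(r))$. Such a vertex has the colour and value of~$r$. A non-empty set of vertices is a simplex if it can be listed as $(r_1,x_1),\dots,(r_m,x_m)$ so that, with $S_i=\{\chi(r_1),\dots,\chi(r_i)\}$, the following hold for all $i<j$:
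\begin{enumerate}
\item[(S1)] $r_i\to r_j$ is an arc of $R$;
\item[(S2)] $x_i|_{S_i}=x_j|_{S_i}$;
\item[(S3)] if $r_i\to r_j$ is tight, then $x_i=x_j|_{\scope(r_i)}$.
\end{enumerate}
The \emph{projection} of this simplex $s$ is the cell $\pi(s)=x_m|_{S_m}$. For a map $\varphi:X\to Y$ we put $\Phi\varphi(r,x)=(r,\varphi(x))$.
\end{definition}

By (S1), the listing is unique, the colours are distinct, and $S_i\subseteq\scope(r_j)$ for $i\leq j$. So all the restrictions above are defined. Deleting vertices only shrinks the sets $S_i$, so $\Phi X$ is a $3$-valued complex. Cset maps preserve the equations (S2) and (S3). Hence $\Phi:\Cset\to\Cpx^3$ is a functor, and
\begin{equation}\label{eq:natural}
\pi(\Phi\varphi(s))=\varphi(\pi(s)).
\end{equation}
We write $\Phi^\circ X$ for the subcomplex induced by the vertices whose role is not an anchor. It uses only the values $1$ and $2$, so $\Phi^\circ$ is a functor into $\Cpx^2$.

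\begin{proposition}[Lifting]\label{prop:lift}
Let $s$ be a simplex of $\Phi X$.
\begin{enumerate}
\item If $s'$ is a non-empty subset of $s$, then $\pi(s')=\pi(s)|_{\chi(s')}$.
\item If $\pi(s)\leq y$, there is a simplex $t\supseteq s$ with $\pi(t)=y$.
\end{enumerate}
Both statements also hold in $\Phi^\circ X$.
\end{proposition}
\begin{proof}
List $s$ as in Definition~\ref{def:phi}. If $(r_i,x_i)$ is the last vertex of $s'$, then $\chi(s')\subseteq S_i$. By (S2), $\pi(s')=x_i|_{\chi(s')}=x_m|_{\chi(s')}$, which proves~(1).

For~(2) we add one colour at a time, so we may assume that $\chi(y)=S_m\cup\{c\}$ with $c\notin S_m$. Take $d$ from Lemma~\ref{lem:ext} and append $(d,y)$ to the list. Condition (S1) holds, and (S3) adds no requirement because the new arcs are loose. Condition (S2) holds because $x_i|_{S_i}=\pi(s)|_{S_i}=y|_{S_i}$. The new simplex projects to~$y$, and no anchor has been added.
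\end{proof}

To recover $X$ from $\Phi X$, we look for copies of the graphs $R_U$. Two vertices of a complex are \emph{adjacent} if they form an edge, and homomorphisms into a complex are understood accordingly.

\begin{definition}[Functor $\Psi$]
For a $3$-valued complex $\C$, let $\Psi\C(U)$ be the set of homomorphisms $R_U\to\C$. Restriction along the inclusions $R_V\subseteq R_U$ makes $\Psi\C$ a cset. Maps of complexes act by composition.
\end{definition}

For $x\in X(U)$ and $r\in R_U$, put $j_x(r)=(r,x|_{\scope(r)})$.

\begin{lemma}\label{lem:copies}
The homomorphisms $R_U\to\Phi X$ are exactly the functions $j_x$ with $x\in X(U)$. The assignment $x\mapsto j_x$ is a natural isomorphism $X\cong\Psi\Phi X$. For $U\in\U$, the first assertion also holds for $\Phi^\circ X$, with the anchors removed from~$R_U$.
\end{lemma}
\begin{proof}
Each $j_x$ is a homomorphism, because (S2) and (S3) hold among restrictions of a single cell.

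Let $h:R_U\to\Phi X$ be a homomorphism. Adjacent vertices of $\Phi X$ have adjacent roles, so Lemma~\ref{lem:rigid} gives $h(r)=(r,x_r)$ for some cells~$x_r$. We claim that $x_r$ depends only on $V=\scope(r)$. If $V$ is a singleton, there is only one such role. If $V\in\U$, the track $Z_V$ is connected by tight arcs, and each extender $d$ of scope $V$ has the tight arc $\tie_V(d)\to d$. So the claim follows from (S3). Write $x_V$ for the common cell.

Let $V\subsetneq U$. If $V\in\U$, take any extender $d$ of scope~$U$. The tight arc $\tie_V(d)\to d$ gives $x_V=x_U|_V$. If $V=\{a\}$, take an extender $d$ of scope $U$ and colour other than~$a$. The arc $o_a\to d$ and (S2) give the same equation. Hence $h=j_{x_U}$. Anchors were used only for singleton scopes, so the argument applies to $\Phi^\circ X$ as well.

Finally, $j_x$ determines $x$, since some role has scope~$U$. The restriction of $j_x$ to $R_V$ is $j_{x|_V}$, and $\Phi\varphi\circ j_x=j_{\varphi(x)}$.
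\end{proof}

\begin{proposition}\label{prop:ff}
The functor $\Phi:\Cset\to\Cpx^3$ is fully faithful. The functor $\Phi^\circ$ is fully faithful on the csets in which no vertex is a maximal cell.
\end{proposition}
\begin{proof}
Every cell occurs in a vertex of $\Phi X$, so $\Phi$ is faithful. Let $g:\Phi X\to\Phi Y$ be a map. By Lemma~\ref{lem:copies}, for each cell $x$ there is a unique cell $\varphi(x)$ with $g\circ j_x=j_{\varphi(x)}$. Restricting this equation to $R_V$ shows that $\varphi(x|_V)=\varphi(x)|_V$. For a vertex $(r,x)$ we get $g(r,x)=g(j_x(r))=(r,\varphi(x))$. Thus $g=\Phi\varphi$.

Now let $g:\Phi^\circ X\to\Phi^\circ Y$, where no vertex of $X$ is maximal. The same argument gives a unique $\varphi$, defined on the cells with at least two colours, such that $g(r,x)=(r,\varphi(x))$. It commutes with restriction among those cells. Every vertex of $X$ is $x|_a$ for such a cell $x$, so the only possible extension is $\varphi(x|_a)=\varphi(x)|_a$.

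It remains to check that this is well defined. Let $x\in X(U)$ and $x'\in X(U')$, with $U,U'\in\U$ and $x|_a=x'|_a$. Choose an extender $r$ of colour $a$ and scope $U$, and an agent $c\in U'\setminus\{a\}$. Lemma~\ref{lem:ext} gives an extender $d$ of scope $\{a,c\}$ with a loose arc $r\to d$. Then $\{(r,x),(d,x'|_{ac})\}$ is an edge. Applying (S2) to its image under $g$ yields $\varphi(x)|_a=\varphi(x'|_{ac})|_a=\varphi(x')|_a$.
\end{proof}

\begin{definition}
For a $3$-valued complex $\C$, define a function from the vertices of $\Phi\Psi\C$ to those of $\C$ by $\ev(r,h)=h(r)$. We call $\C$ \emph{coherent} if $\ev$ is an isomorphism of complexes and $\Psi\C$ is thin.
\end{definition}

We regard a valued complex as a relational structure on its vertices, with a predicate for each kind and an $m$-ary simplex relation for each $m\leq n$. Put $\Sigma=\Phi\Gamma$ and $\Sigma^\circ=\Phi^\circ\Gamma$. Our main result follows.

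\begin{theorem}\label{thm:main}
Let $A$ be a finite set of $n\geq2$ agents.
\begin{enumerate}
\item The functor $\Sigma$ is an equivalence between $\Adm$ and the full subcategory of coherent complexes in $\Cpx^3$. Coherence is expressed by one first-order sentence, depending only on~$A$.
\item For each admissible frame $M$ there is a surjective bounded morphism $\pi_M:\kappa(\Sigma M)\to M$. It is bounded for every group $U$ such that $M$ is $U$-proper. For each morphism $f:M\to N$ and each facet $t$ of $\Sigma M$,
\begin{equation}\label{eq:compat}
f(\pi_M(t))=\{\pi_N(t')\mid t' \text{ is a facet of } \Sigma N \text{ containing } \Sigma f(t)\}.
\end{equation}
\item If $M$ has a finite set of worlds $W$, then $\Sigma M$ has at most $2^{O(n)}|W|$ vertices.
\item On the frames with at least two agents alive in every world, $\Sigma^\circ$ is a fully faithful functor into $\Cpx^2$, and it satisfies (2) and~(3). It sends $\Sfive$ frames to complexes all of whose facets have $n$ vertices.
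\end{enumerate}
\end{theorem}
\begin{proof}
\textbf{(1)} By Propositions~\ref{prop:gamma} and~\ref{prop:ff}, $\Sigma$ is fully faithful. By Lemma~\ref{lem:copies}, $\Psi\Sigma M$ is isomorphic to the thin cset $\Gamma M$. Since $\ev(r,j_x)=(r,x)$, the function $\ev$ is an isomorphism. So $\Sigma M$ is coherent. Conversely, if $\C$ is coherent, Proposition~\ref{prop:gamma} gives an admissible $M$ with $\Gamma M\cong\Psi\C$, whose worlds are the maximal cells of $\Psi\C$. Then $\C\cong\Phi\Psi\C\cong\Sigma M$.

A cell of $\Psi\C$ is a tuple of at most $|R|$ vertices satisfying a quantifier-free condition, and restriction selects a subtuple. A vertex of $\Phi\Psi\C$ is such a tuple together with one of finitely many roles, and $\ev$ selects a coordinate. Conditions (S2) and (S3) are equalities between subtuples. Thinness is therefore first-order, and so is the statement that $\ev$ is a bijection that preserves and reflects simplexes.

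\textbf{(2)} By Proposition~\ref{prop:lift}, a simplex $t$ of $\Sigma M$ is a facet exactly when $\pi(t)$ is a maximal cell. In that case, let $\pi_M(t)$ be the world $w$ with $\pi(t)=\hat w$. Note that $\live(w)=\chi(t)$. For every simplex $s$ we claim that
\begin{equation}\label{eq:star}
\{\pi_M(t)\mid t\text{ is a facet containing } s\}=\pi(s),
\end{equation}
where the cell $\pi(s)$ is read as a set of worlds. Indeed, by Proposition~\ref{prop:lift}, $w$ belongs to the left-hand side iff $\pi(s)\leq\hat w$. By~\eqref{eq:member}, this means $w\in\pi(s)$.

Given a world $w$, choose a role $r$ of scope $\live(w)$ and apply~\eqref{eq:star} to the vertex $(r,\hat w)$. This shows that $\pi_M$ is surjective.

Let $t$ be a facet, let $w=\pi_M(t)$, and let $U$ be a group. If $U\subseteq\chi(t)$, apply~\eqref{eq:star} to the face of $t$ with colours~$U$. We obtain
\[
\{\pi_M(t')\mid t\sim_U t'\}=\{w'\mid w\approx_U w'\}.
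\]
If $U\not\subseteq\chi(t)$, both sides are empty. When $M$ is $U$-proper we have ${\approx_U}={\sim_U}$, so $\pi_M$ is bounded for~$U$. This covers all singletons.

Lastly, \eqref{eq:natural} gives $\pi(\Sigma f(t))=\Gamma f(\hat w)=f(w)$. So~\eqref{eq:compat} is~\eqref{eq:star} for the simplex $\Sigma f(t)$ of~$\Sigma N$.

\textbf{(3)} Each set $\Gamma M(U)$ has at most $|W|$ elements, and there are $2^{O(n)}$ roles.

\textbf{(4)} For these frames no vertex of $\Gamma M$ is maximal, so Proposition~\ref{prop:ff} applies. The proofs of (2) and (3) are unchanged, as a role of scope $\live(w)$ is never an anchor. The last assertion follows from $\chi(t)=\live(\pi_M(t))$.
\end{proof}

\begin{remark}
Propositions~\ref{prop:lift} and~\ref{prop:ff} do not require thinness. They also embed the csets in which a group can tell apart two non-maximal cells that none of its members can, which is the phenomenon studied in~\cite{GKLR23}.
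\end{remark}

\subsection{The number of values is optimal}

\begin{definition}
Let $\K$ be a full subcategory of $\Adm$. A \emph{$k$-representation} of $\K$ is a fully faithful functor $F:\K\to\Cpx^k$ such that, for each $M$ in $\K$, there is a surjective bounded morphism $\kappa(FM)\to M$.
\end{definition}

This asks for less than Theorem~\ref{thm:main} provides: the complexes may be infinite, and~\eqref{eq:compat} is not required. The lower bounds hold for this weaker notion.

Let $P_U$ be the one-world frame whose live agents form the group~$U$. It is rigid. By Definition~\ref{def:mor}, $\Hom(P_U,M)=\Gamma M(U)$, and restriction to $V\subseteq U$ is composition with the unique morphism $P_V\to P_U$. In any representation, $FP_U$ is non-empty and all its facets have set of colours~$U$.

\begin{proposition}\label{prop:one}
Let $F$ be a $k$-representation of a full subcategory $\K$ that contains every~$P_U$. If each $FP_U$ is a single simplex, then every frame in $\K$ is proper. For $k=1$ this hypothesis always holds, and $F$ is naturally isomorphic to~$\sigma$.
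\end{proposition}
\begin{proof}
We have bijections $\Gamma M(U)\cong\Hom(FP_U,FM)$, natural in $U$ and~$M$. If every $FP_U$ is a simplex, then $FP_V\to FP_U$ is the inclusion of a face. A map out of a simplex is determined by its effect on the vertices. So the cells of $\Gamma M$ are determined by their vertices, and $M$ is proper by Proposition~\ref{prop:gamma}.

Let $k=1$. Fix a facet of $FP_U$ and send each vertex to the vertex of the same colour in that facet. This is an endomorphism, hence the identity, so $FP_U$ is a simplex. Then $\Hom(FP_U,FM)$ is the set of all simplexes of $FM$ with colours~$U$. Therefore $FM\cong\Gamma M=\sigma(M)$, naturally in~$M$.
\end{proof}

In particular, for no $k$ can the functor $\sigma$ be extended to a representation that covers a non-proper frame. We now return to Example~\ref{ex:secret}.

\begin{proposition}\label{prop:two}
Let $a\neq b$ be agents. No full subcategory containing $P_a$, $P_b$, $P_{ab}$ and $T_3$ has a $2$-representation.
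\end{proposition}
\begin{proof}
Suppose that $F$ is one, and put $G=FT_3$ and $H=FP_{ab}$. The complex $G$ is a non-empty bipartite graph with colours $a$ and~$b$. Each of its vertices lies on edges over all three worlds, and so has degree at least~$3$.

The complex $FP_a$ is a non-empty set of isolated vertices of colour $a$. It has exactly one map to $G$, because $\Gamma T_3$ has one vertex of colour~$a$. Hence one of the two values is carried by exactly one $a$-coloured vertex $\alpha$ of $G$, and all other $a$-coloured vertices carry the other value. The same reasoning gives a $b$-coloured vertex~$\beta$. Call the remaining vertices \emph{ordinary}. Between subgraphs of $G$ containing $\alpha$ and $\beta$, a colour-preserving function preserves values exactly when it fixes $\alpha$ and $\beta$ and sends ordinary vertices to ordinary vertices.

Suppose that $Q\subseteq G$ is a rigid subgraph admitting a map $G\to Q$. There are morphisms in both directions between $T_3$ and $P_{ab}$, hence maps in both directions between $Q$ and~$H$. Both are rigid, so $Q\cong H$. There are exactly three morphisms $P_{ab}\to T_3$, and an endomorphism of $T_3$ is determined by its composites with them. Therefore:
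\begin{quote}
$(*)$ There are exactly three maps $Q\to G$, and two endomorphisms of $G$ that agree on their images are equal.
\end{quote}

Let $G'$ be $G$ with the edge $\alpha\beta$ removed, if it is present. A \emph{start} is a pair of ordinary vertices $(u,u')$ such that $\alpha,u,u'$ is a path. By the degree bound there are at least four starts.

\emph{Case 1: $\alpha$ and $\beta$ lie in different components of $G'$.} Choose a start $(u,u')$ and a path $\beta,t,t'$ with $t,t'$ ordinary. Let $Q$ consist of the paths $\alpha,u,u'$ and $\beta,t,t'$, together with the edge $\alpha\beta$ if $G$ has it. An endomorphism of $Q$ fixes $\alpha$ and $\beta$, then $u$ and $t$, then $u'$ and $t'$. So $Q$ is rigid. To map $G$ to $Q$, send each ordinary vertex in the $G'$-component of $\beta$ to $t$ or $t'$, and every other ordinary vertex to $u$ or $u'$, according to its colour. Thus $(*)$ applies. But replacing $(u,u')$ by any start gives at least four maps $Q\to G$, a contradiction.

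\emph{Case 2: $G'$ has a path from $\alpha$ to $\beta$.} Call the shortest such paths \emph{geodesics}, and fix one, $\alpha=v_0,v_1,\dots,v_m=\beta$. Here $m\geq3$ is odd. Let $Q$ be this path, together with the edge $\alpha\beta$ if $G$ has it. The maps $Q\to G$ correspond exactly to the geodesics. In particular $Q$ is rigid.

Let $\delta(z)\leq\infty$ be the distance from $z$ to $\beta$ in~$G'$. Define $\psi$ by fixing $\alpha$ and $\beta$ and setting, for ordinary~$z$,
\[
\psi(z)=\begin{cases}
v_{m-\delta(z)}&\text{if }\delta(z)\leq m-2,\\
v_1&\text{if }\delta(z)\geq m-1\text{ and }\chi(z)=b,\\
v_2&\text{if }\delta(z)\geq m-1\text{ and }\chi(z)=a.
\end{cases}
\]
This preserves colours, by parity, and sends ordinary vertices to ordinary vertices. The ends of an edge between ordinary vertices have consecutive distances or are both at infinite distance, so they go to consecutive vertices of the path. Ordinary neighbours of $\beta$ go to $v_{m-1}$. Ordinary neighbours of $\alpha$ have $\delta\geq m-1$ and go to~$v_1$. So $\psi$ is a map $G\to Q$, and by $(*)$ there are exactly three geodesics.

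Some start $(u,u')$ is therefore not the beginning of a geodesic. Then $\delta(u')>m-2$, and so $\delta(u')\geq m$ by parity. Consequently $u'$ lies on no geodesic. Moreover, every neighbour of $u'$ has colour $b$ and satisfies $\delta\geq m-1$, so $\psi$ sends it to~$v_1$. By the degree bound, $v_1$ has a neighbour $y\notin\{\alpha,v_2\}$, which is ordinary. Changing $\psi(u')$ from $v_2$ to $y$ gives a second endomorphism of $G$ that agrees with $\psi$ on all geodesics. This contradicts~$(*)$.
\end{proof}

\begin{theorem}\label{thm:optimal}
Let $A$ be a finite set of at least two agents.
\begin{enumerate}
\item The least $k$ for which $\Adm$ has a $k$-representation is $3$.
\item For the $\Sfive$ frames, and for the frames with at least two agents alive in every world, the least such $k$ is $2$.
\item A full subcategory of $\Adm$ containing every $P_U$ has a $1$-representation if and only if all its frames are proper. The representation is then naturally isomorphic to~$\sigma$.
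\end{enumerate}
\end{theorem}
\begin{proof}
A $k$-representation is also a $(k+1)$-representation. So (1) follows from Theorem~\ref{thm:main} and Proposition~\ref{prop:two}. Statement (3) follows from Theorem~\ref{thm:glr} and Proposition~\ref{prop:one}.

For (2), the upper bound is Theorem~\ref{thm:main}(4). Both classes contain $P_A$ and the two-world frame $M$ in which every relation is total. In a $1$-representation $F$, the complex $FP_A$ is a simplex, as in the proof of Proposition~\ref{prop:one}. There are two morphisms $P_A\to M$, so $FM$ has exactly two facets. Every vertex must lie in a facet over each of the two worlds, hence in both facets. The two facets are then equal, which is absurd.
\end{proof}

\section{Epistemic models and their simplicial counterparts}\label{sec:models}

Let $\At$ be a non-empty set of atomic propositions, partitioned into sets $\At_a$ for $a\in A$, and put $\At_U=\bigcup_{a\in U}\At_a$. A \emph{model} is a frame with a labelling $L$ of its worlds by subsets of $\At$. A \emph{simplicial model} is a chromatic complex $\C$ with such a labelling $\ell$ of its facets, and formulas are evaluated in $\kappa(\C)$.

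Formulas are built from atoms, Boolean connectives and the modalities $K_a$, $C_U$ and $D_U$ of individual, common and distributed knowledge. These are the box modalities of $\sim_a$, of the transitive closure of $\bigcup_{a\in U}{\sim_a}$, and of $\sim_U$, respectively. Following~\cite{GLR22}, put $\dead(a)=K_a\bot$ and $\alive(a)=\neg\dead(a)$. The two additional axioms of that paper are
\[
\NE:\ \bigvee_{a\in A}\alive(a),\qquad\quad
\SA_a:\ \Bigl(\alive(a)\wedge\bigwedge_{b\neq a}\dead(b)\Bigr)\Rightarrow(\phi\Rightarrow K_a\phi).
\]
A frame validates $\NE$ iff every $\live(w)$ is non-empty. It validates $\SA_a$ iff it is $\{a\}$-proper, as one sees by making an atom true at a single world. So the admissible frames are exactly the frames of $\KB+\NE+(\SA_a)_{a\in A}$.

\subsection{Morphisms of models}

Say that $w'$ \emph{matches} $w$ if their labels agree on $\At_{\live(w)}$. We use the same word for facets.

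\begin{definition}
A frame morphism $f$ between admissible models is \emph{strong} if, for every world $w$, each member of $f(w)$ matches~$w$. It is \emph{weak} if, for every $w$, some member does. A chromatic map $g$ between simplicial models is \emph{strong} if, for every facet $t$, each facet containing $g(t)$ matches~$t$. It is \emph{weak} if, for every $t$, some such facet does.
\end{definition}

The model morphisms of~\cite{GLR22} are the strong ones. We consider weak morphisms too, because strong ones need not compose.

\begin{example}
Let $p\in\At_a$. Let $\C_1$ be a vertex of colour $a$ labelled $\{p\}$, and let $\C_2$ be an $ab$-edge labelled $\{p\}$. Let $\C_3$ consist of two $ab$-edges that share their $a$-vertex, labelled $\{p\}$ and~$\emptyset$. The inclusion $\C_1\to\C_2$ is strong, and so is the inclusion $\C_2\to\C_3$ as the first edge. Their composite is not strong, because of the second edge.
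\end{example}

Weak morphisms do compose. If $v\in f(u)$ matches $u$ and $w\in g(v)$ matches $v$, then $w\in(g\circ f)(u)$, and $w$ matches $u$ since $\live(u)\subseteq\live(v)$. The argument for facets is the same. On $\Sfive$ models, both notions are the ordinary label-preserving Kripke morphisms.

\subsection{Preservation of truth and of morphisms}

Add three fresh atoms $\mathsf{in}_a^0,\mathsf{in}_a^1,\mathsf{in}_a^2$ to each $\At_a$. For an admissible model $M$ over $\At$, we turn $\Sigma M$ into a simplicial model over the enlarged set of atoms by
\[
\ell(t)=L(\pi_M(t))\cup\bigl\{\mathsf{in}_{\chi(v)}^{\nu(v)}\bigm| v\in t\bigr\}.
\]

\begin{theorem}\label{thm:models}
Let $M$ and $N$ be admissible models over $\At$, with at least two agents.
\begin{enumerate}
\item Let $\phi$ be a formula over $\At$ in which $D_U$ occurs only for groups $U$ such that $M$ is $U$-proper. Then $\Sigma M,t\models\phi$ iff $M,\pi_M(t)\models\phi$, for every facet~$t$.
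\item The assignment $f\mapsto\Sigma f$ is a bijection from the weak morphisms $M\to N$ onto the weak morphisms of simplicial models $\Sigma M\to\Sigma N$. The same holds for strong morphisms.
\end{enumerate}
If at least two agents are alive in every world of $M$ and $N$, both statements also hold for~$\Sigma^\circ$.
\end{theorem}
\begin{proof}
Statement (1) follows by induction on $\phi$. The atomic case is the definition of $\ell$, and the Boolean cases are immediate. The cases of $K_a$ and $D_U$ follow from Theorem~\ref{thm:main}(2). For $C_U$, a bounded morphism projects and lifts finite paths one step at a time.

For (2), let $g:\Sigma M\to\Sigma N$ be a chromatic map, and let $t$ and $t'\supseteq g(t)$ be facets. Their labels agree on the fresh atoms of the agents in $\chi(t)$ iff $g$ preserves the values of the vertices of~$t$. So every weak or strong $g$ preserves values. By Theorem~\ref{thm:main}(1), it equals $\Sigma f$ for a unique frame morphism~$f$.

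For any frame morphism $f$, a facet $t'\supseteq\Sigma f(t)$ matches $t$ iff $\pi_N(t')$ matches $\pi_M(t)$. By~\eqref{eq:compat}, the worlds $\pi_N(t')$ range over exactly $f(\pi_M(t))$. Since $\pi_M$ is surjective, $\Sigma f$ is weak iff $f$ is weak, and strong iff $f$ is strong. The proof for $\Sigma^\circ$ is the same, using Theorem~\ref{thm:main}(4).
\end{proof}

The restriction on $D_U$ is needed for any translation that works for all labellings of a given frame. Indeed, the formula
\[
\Bigl(\bigwedge_{a\in U}\alive(a)\wedge\bigwedge_{b\notin U}\dead(b)\wedge p\Bigr)\Rightarrow D_U\,p
\]
holds at every facet of every simplicial model, but it can be falsified on every frame that is not $U$-proper.

\begin{remark}
In the framework of~\cite{GLR21}, a protocol model $P$ solves a task model $T$ when some morphism $P\to T$ commutes with the given morphisms to an input model~$I$. A fully faithful functor induces a bijection on such commuting triangles. So for arbitrary $\Sfive$ models $I$, $P$ and $T$, proper or not, the solutions correspond one-to-one to the morphisms of simplicial models $\Sigma^\circ P\to\Sigma^\circ T$ over $\Sigma^\circ I$.
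\end{remark}

\section{Conclusion}

Properness is exactly the condition for representing frames by complexes with no vertex values. With three values it can be weakened to the axioms $\NE$ and $\SA_a$, which every simplicial model satisfies, while truth, finiteness and the sets of morphisms are all preserved. The third value is needed only because of worlds with a single survivor.

Our construction makes no attempt to control topology, and the graph of roles adds many cycles. It would be useful to know which homotopy types a representation can have, since connectivity drives the impossibility proofs of distributed computing. We also leave open whether the number of roles can be made polynomial in the number of agents.

\end{document}
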